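# Critical Sensor Densities for Kalman Filtering under Stochastic Sensor Selection on Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an unstable, finite-range, spatially invariant linear system on a large periodic lattice. The system has nondegenerate noise and is detectable at every spatial frequency when all sites carry a sensor. Each site receives a sensor independently with probability $p$, and the selection is never redrawn. We determine when the mean-square error per site of the Kalman filter is finite in the large-lattice limit. The answer depends on one integer $\kappa$, the smallest spatial dimension of an unstable dispersion branch. If $\kappa=0$, no density $p<1$ suffices. If $\kappa=1$, there is a critical density strictly between $0$ and $1$. If $\kappa\ge2$, every positive density suffices, however strong the instability. For $\kappa\ge1$, we bound the error covariance in the semi-definite sense and show that the error at a site exceeds $\tau$ with limiting probability $\exp(-(\log\tau)^{\kappa+o(1)})$. For scalar fields with point sensors and $\kappa=1$, we compute the tail exponent and the critical density exactly.

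## I. Introduction

A large network can rarely be measured at every node, and choosing the best nodes for a Kalman filter is NP-hard [1]. Random placement avoids the search. Its value depends on whether a random fraction of the nodes keeps the estimation error bounded as the network grows.

Calle and Bopardikar [2] bound the error covariance of a random, time-invariant selection in the semi-definite sense, and they sharpen the bounds in [3]. Both works apply a matrix concentration inequality to the information collected at one time instant. For $m$ states and point sensors, this takes on the order of $m\log m$ draws, which is more than the number of nodes. When only a fraction of the nodes is measured, the one-step information matrix is singular and the dynamics must supply the missing directions. A fixed fraction is the natural regime: in the dual problem, the control energy of many networks grows exponentially in the number of nodes per actuator [4].

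More is known when the randomness is renewed in time. Sinopoli et al. [5] found a critical probability for intermittent observations, and its value and the associated tails are studied in [6], [7]. Randomly varying sensor locations for field estimation appear in [8]. These models differ from a fixed selection, in which a region without sensors remains so forever. The theory of spatially invariant systems [9] assumes a spatially invariant sensor array, and [10] treats the heat equation on graphs with deterministic observation sets. The transitions in [11] concern a combinatorial notion of observability. We are not aware of an earlier determination of the critical density for a fixed random selection in this class of systems.

*Contributions:* The paper makes three contributions, all for the lattice model of Section II. First, for $\kappa\ge1$, we prove a semi-definite concentration bound at every density $p>0$, with constants independent of the size of the network.

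Second, we classify the unstable systems in the model by whether the critical density equals $1$, lies in $(0,1)$, or equals $0$. For instance, an unstable reaction-diffusion system has a positive critical density on a ring, while on a planar grid any density works. For $\kappa\ge1$, we also determine the tail of the error and the growth of the maximum eigenvalue of the covariance, up to constants and iterated logarithms in the exponent.

Third, we find the exact critical density of every unstable scalar field with point sensors. For pure transport with gain $\rho$, the formula reduces to the value $1-\rho^{-2}$ familiar from [5].

The idea that rare empty regions govern a tail is due to Lifshitz [12]. The difficulty here is to show that no other arrangement of sensors is much worse. Our main tool bounds the cost of estimating a field across an arbitrary set essentially in terms of the cardinality of the set. It is related in spirit to discrete unique continuation for stationary equations [13], [14], but is proved by a different method.

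*Paper Organization:* Section II defines the model. Section III states the results, Section IV gives examples, and Section V concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

### A. Notation

Let $\mathbb L:=(\mathbb Z/N\mathbb Z)^d$ be the lattice and $\mathbb T$ the unit circle. Distances between sites are in the maximum norm, and $B_\ell:=\{u\in\mathbb Z^d:|u|\le\ell\}$. We write $\preceq$ for the semi-definite order and $\overline\lambda$ for the maximum eigenvalue. The letters $K$ and $c$ denote large and small positive constants, which may change from line to line and never depend on $N$.

A *field* is a finitely supported complex function $y(t,s)$ of a time $t\le0$ and a site $s$ of $\mathbb L$ or $\mathbb Z^d$. Its $\ell^2$ norm is $\|y\|$, and the norm of its time series at $s$ is $\|y\|_s$. The ring $\mathcal A:=\mathbb C[\zeta,z_1^{\pm1},\dots,z_d^{\pm1}]$ acts on fields by
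$$(\zeta y)(t,s)=y(t-1,s),\qquad (z^uy)(t,s)=y(t,s+u).$$
The operator norm of an element of $\mathcal A$ is at most the sum of the moduli of its coefficients, which we call its *size*. Its *exponents* are the vectors $u$ for which $z^u$ occurs in it.

### B. System Model

Fix real matrix Laurent polynomials $A(z)$ and $C(z)$, independent of $N$, where $A$ has order $n_x$. The system is
$$x_{(t+1)}=Ax_{(t)}+w_{(t)},\qquad y_{(t)}(s)=(Cx_{(t)})(s)+v_{(t)}(s),\quad s\in\mathcal S,$$
where $\mathcal S\subset\mathbb L$ is the selection. The state dimension is $m=n_xN^d$. All noise coordinates are independent standard Gaussian variables. A sensor need not measure the whole state of its site.

**Assumption 1.** The pair $(A(z),C(z))$ is detectable for every $z\in\mathbb T^d$.

This is the usual condition for the system with a sensor at every site [9]. Nothing is assumed about the detectability of a selection.

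### C. Kalman Filter

Let $P_{\mathcal S}$ be the increasing limit of the filtered error covariance, started from zero. It is the usual steady-state covariance when the selection is detectable, and is otherwise infinite in some direction. Let $e_{\mathcal S}$ be the trace of its diagonal block at site $0$. For every real vector $\xi$,
$$\xi^TP_{\mathcal S}\,\xi=\sup_{x\ne0}\frac{|\xi^Tx(0,\cdot)|^2}{\mathcal E(x)},\qquad \mathcal E(x):=\|(I-\zeta A)x\|^2+\sum_{s\in\mathcal S}\|Cx\|_s^2, \tag{1}$$
where $x$ ranges over $\mathbb C^{n_x}$-valued fields. Indeed, on fields supported in a time window ending at $0$, the form $\mathcal E$ is the inverse of the posterior covariance of the trajectory.

### D. Sampling Policy

Each site belongs to $\mathcal S$ independently with probability $p\in(0,1)$, and $\mathcal S$ is drawn once. On a finite lattice, $\mathcal S$ is empty with positive probability. We therefore let the lattice grow before averaging, and define
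$$\Psi_p(\tau):=\limsup_{N\to\infty}\mathbb P[e_{\mathcal S}>\tau],\qquad \mathcal M(p):=\int_0^\infty\Psi_p(\tau)\,d\tau .$$
The mean-square error per site $\mathcal M(p)$ is nonincreasing in $p$. The *critical density* is $p_c:=\inf\{p:\mathcal M(p)<\infty\}$, with $\inf\emptyset:=1$.

### E. Branch Types

Factor $\chi:=\det(I-\zeta A(z))$ into irreducible elements $\phi$ of $\mathcal A$, normalized by $\phi(0,z)=1$. We call them *branches*. A branch of degree $b$ in $\zeta$ has the form
$$\phi=\prod_{i=1}^b(1-\lambda_i(z)\zeta),$$
where the nonzero $\lambda_i(z)$ are eigenvalues of $A(z)$.

**Definition 1.** The *dimension* of a branch is the dimension of the linear span of its exponents. A branch of dimension zero is *flat*. It equals $1-\lambda\zeta$, and is *unstable* if $|\lambda|\ge1$. A non-flat branch is *unstable* if $|\lambda_i(z)|>1$ for some $i$ and some $z\in\mathbb T^d$.

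**Assumption 2.** There is an unstable branch.

Both assumptions hold throughout. We denote by $\kappa$ the smallest dimension of an unstable branch. For a scalar field, $\kappa$ is the dimension of the span of the exponents of $A$.

### F. Problem Statement

**Problem 1.** Bound $P_{\mathcal S}$ in the semi-definite sense at a fixed density, uniformly in $N$.

**Problem 2.** Determine the tail $\Psi_p$ and the critical density $p_c$.

## III. Main Results

### A. Concentration Bounds

Define $\omega_1(n):=n$, and $\omega_\kappa(n):=n^{1/\kappa}\log(2+n)$ for $\kappa\ge2$.

**Theorem 1.** *Let $\kappa\ge1$ and $p\in(0,1)$. There are constants $K,c>0$ and $\beta\in(0,1)$, depending only on $(A,C,p)$, and random variables $D(s)$ such that*
$$\mathbb P\big[P_{\mathcal S}\preceq \operatorname{diag}(D(s)I_{n_x})_{s\in\mathbb L}\big]\ge1-Ke^{-cN}, \tag{2}$$
$$\mathbb P\big[D(s)>e^{K\omega_\kappa(n)}\big]\le K\beta^n\quad\text{for all }s\in\mathbb L,\ n\ge1. \tag{3}$$
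*For $p$ sufficiently close to $1$, the constants $K,c$ can be taken independent of $p$, with $\beta\le K(1-p)$.*

The converse exhibits a small set of sites whose sensors are indispensable.

**Theorem 2.** *The following hold with constants depending only on $(A,C)$.*

*(i) If $\kappa=0$ and $N\ge K$, there is a set $\Gamma$ of at most $K$ sites such that $\mathcal S\cap\Gamma=\emptyset$ implies $e_{\mathcal S}=\infty$.*

*(ii) If $\kappa\ge1$, $T\ge K$ and $N\ge KT$, there is a set $\Gamma\subset B_{KT}$ of at most $KT^\kappa$ sites such that $\mathcal S\cap\Gamma=\emptyset$ implies $e_{\mathcal S}>e^{cT}$.*

### B. Critical Density

**Theorem 3.** *Fix $p\in(0,1)$. The following hold for all sufficiently large $\tau$, with constants depending only on $(A,C,p)$.*

*(i) If $\kappa=0$, then $\Psi_p(\tau)\ge c$ and $p_c=1$.*

*(ii) If $\kappa=1$, then $\tau^{-K}\le\Psi_p(\tau)\le\tau^{-c}$ and $0<p_c<1$.*

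*(iii) If $\kappa\ge2$, then $p_c=0$ and*
$$\exp\big(-K(\log\tau)^\kappa\big)\le\Psi_p(\tau)\le\exp\Big(-c\Big(\frac{\log\tau}{\log\log\tau}\Big)^{\kappa}\Big).$$

*Proof.* Part (i) follows from Theorem 2(i). For $\kappa\ge1$, Theorem 2(ii) gives
$$\Psi_p(\tau)\ge(1-p)^{K(\log\tau)^\kappa},$$
with $K$ independent of $p$. This proves the lower bounds. When $\kappa=1$ and $p$ is small, the right side is not integrable, so $p_c>0$.

Theorem 1 gives $\Psi_p(n_xe^{K\omega_\kappa(n)})\le K\beta^n$. Inverting $\omega_\kappa$ proves the upper bounds. For $\kappa\ge2$, the upper bound is integrable for every $p$. For $\kappa=1$ and $p$ close to $1$, we have $\beta e^K<1$, so $\mathcal M(p)<\infty$. ∎

For $\kappa\ge2$, the tail decays faster than every power of $\tau$, so all moments are finite at every density. The next result treats the performance metric used in [2].

**Corollary 1.** *Let $\kappa\ge1$ and fix $p\in(0,1)$. With probability tending to one as $N\to\infty$,*
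$$c(\log m)^{1/\kappa}\le\log\overline\lambda(P_{\mathcal S})\le K\omega_\kappa(\log m).$$

*Proof.* For the upper bound, take $n$ to be a large multiple of $\log N$ in (3) and sum over the sites. For the lower bound, take $T$ to be a small multiple of $(\log N)^{1/\kappa}$ in Theorem 2. There are at least $cN/T$ disjoint translates of $\Gamma$, and each independently avoids $\mathcal S$ with probability at least $N^{-1/2}$. ∎

### C. Exact Critical Density for Scalar Fields

Let $n_x=1$ and $C=1$. Theorem 3 determines $p_c$ unless $\kappa=1$. In that case, $A(z)=a(z^v)$, where $v$ generates the group generated by the exponents of $A$. The exponents of the one-variable Laurent polynomial $a$ have greatest common divisor $1$. We choose the sign of $v$ so that $a$ has a pole at infinity.

Let $g_\Omega$ be the Green function of the subset $\Omega:=\{|a|>1\}$ of the Riemann sphere. It has singularity $-\log|z-z'|$, and is set to zero unless both arguments lie in one component of $\Omega$. Define
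$$\gamma:=\max_{z\in\mathbb T}\ \frac1{2\pi}\int_0^{2\pi}g_\Omega(z,e^{i\theta})\,d\theta. \tag{4}$$
By Assumption 2, $\Omega$ contains an arc of $\mathbb T$, so $\gamma>0$.

**Theorem 4.** *If $n_x=1$, $C=1$ and $\kappa=1$, then for every $p\in(0,1)$,*
$$\lim_{\tau\to\infty}\frac{\log\Psi_p(\tau)}{\log\tau}=\frac{\log(1-p)}{2\gamma}.$$
*Consequently, $p_c=1-e^{-2\gamma}$.*

**Remark 1.** By (1), Theorems 3 and 4 persist when the noise covariance matrices lie between $cI$ and $KI$. They also hold for a Poisson number of uniform draws with replacement, with mean $-N^d\log(1-p)$. Repeated sensors can only reduce $P_{\mathcal S}$, and the lower bounds use fields that no sensor sees.

**Remark 2.** The same two theorems apply to random actuator placement. The optimal cost matrix of the dual regulator is $AP_{\mathcal S}A^T+I$. It dominates $P_{\mathcal S}$, and its block at a site is bounded in terms of the errors at boundedly many nearby sites.

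### D. Recovery from Incomplete Measurements

Two estimates underlie Theorem 1. The first says that the present value of a noise-free field at a typical site is an exact causal function of nearby measurements.

**Lemma 1.** *Let $\Phi$ be a product of non-flat branches. For $X\subset\mathbb Z^d$, let $V(X)$ be the $\mathbb C[\zeta]$-submodule of $\mathcal A/(\Phi)$ generated by $\{z^u:u\in X\}$. If $X$ contains each site independently with probability $p$, then for $\ell\ge1$,*
$$\mathbb P[1\notin V(X\cap B_\ell)]\le K\ell^de^{-cp\ell},$$
*where $K$ and $c$ depend only on $\Phi$.*

The second is deterministic and handles the remaining sites.

**Theorem 5.** *Let $\phi$ be a branch of dimension $k\ge1$, and let $\Gamma\subset B_L\subset\mathbb Z^d$ have at most $n$ sites, where $n\ge1$. Every scalar field $y$ that vanishes outside $\Gamma$ satisfies*
$$\|y\|\le\big(2+L/n^{1/k}\big)^{Kn^{1/k}}\|\phi y\|,$$
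*where $K$ depends only on $\phi$.*

For $L=O(n)$, the exponent is $O(\omega_k(n))$ whatever the shape of $\Gamma$. Lemma 1 will show that a connected set of $n$ unrecovered sites is exponentially unlikely in $n$. This probability always outweighs the cost when $k\ge2$, while the two compete when $k=1$.

## IV. Examples

### A. Transport

Let $A=\rho z_1$ with $\rho>1$, and let $C=1$. Then $\Omega=\{|z|>1/\rho\}$ and $\gamma=\log\rho$, so $p_c=1-\rho^{-2}$. For $A=\rho z_1+\epsilon z_2$ with any $\epsilon\ne0$, we have $\kappa=2$ and $p_c=0$. An arbitrarily weak transverse coupling removes the threshold.

### B. Reaction and Diffusion

Let $C=1$, and let $A=\alpha_0+\alpha_1\sum_{i=1}^d(z_i+z_i^{-1})$ be unstable, with $\alpha_1\ne0$. Then $\kappa=d$, so $p_c=0$ for $d\ge2$. For $d=1$, the function $a$ maps $\Omega$ two-to-one onto the exterior of the unit disc. Writing $a_\theta:=\alpha_0+2\alpha_1\cos\theta$, formula (4) becomes
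$$\log\frac1{1-p_c}=\max_{\vartheta:\,|a_\vartheta|>1}\ \frac1{2\pi}\int_{|a_\theta|>1}\log\Big|\frac{1-a_\vartheta a_\theta}{a_\vartheta-a_\theta}\Big|\,d\theta .$$

### C. A Flat Branch

Let $C=I_3$, $|\lambda|\ge1$, and
$$A=\begin{bmatrix}\lambda&1+z_1&1+z_2\\1+z_1^{-1}&\lambda&0\\1+z_2^{-1}&0&\lambda\end{bmatrix}.$$
This network is connected and two-dimensional. However, $\lambda$ is an eigenvalue for every $z$, so $\kappa=0$ and $p_c=1$.

## V. Conclusion

For the lattice systems considered here, the smallest dimension of an unstable branch decides whether a fixed random selection needs full density, a critical density, or any positive density. For scalar fields with point sensors, the critical density is explicit.

Three questions remain open. We have not removed the factor $\log\log\tau$ in Theorem 3(iii). We have not bounded the growth of $\mathcal M(p)$ as $p\to0$ from above. Finally, Theorem 4 does not cover vector-valued states with $\kappa=1$.

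## Appendix

Throughout, $r\ge1$ is an integer such that every product of branches dividing $\chi$ has its exponents in $B_r$. For the general product $\Phi$ in Lemma 1, enlarge $r$ if necessary.

### A. Proof of Lemma 1

Since $\Phi$ has no nonconstant factor in $\mathbb C[\zeta]$, the module $\mathcal A/(\Phi)$ is torsion-free over $\mathbb C[\zeta]$. Fix $\mu\in\mathbb C$, and let $\mathcal O$ be the ring of rational functions of $\zeta$ without a pole at $\mu$. Define
$$f(p,\ell):=\mathbb P[1\notin\mathcal O\,V(X\cap B_\ell)].$$

First, we bound $f$ by the counting argument of the sampling lemma in [15]. The $\mathcal O$-module generated by $\{z^u:u\in B_\ell\}$ is free. The elements $z^u\Phi$, for $u\in B_{\ell-r}$, give independent relations among its generators. Its rank is therefore at most $|B_\ell|-|B_{\ell-r}|\le K|B_\ell|/\ell$.

Call $u\in X\cap B_\ell$ *essential* if $z^u\notin\mathcal O\,V((X\cap B_\ell)\setminus\{u\})$. The submodule $\mathcal O\,V(X\cap B_\ell)$ is free, and by Nakayama's lemma some of its given generators form a basis. That basis contains every essential element. Hence there are at most $K|B_\ell|/\ell$ essential elements.

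By independence and translation invariance, each $u\in B_\ell$ is essential with probability at least $pf(p,2\ell)$. Taking expectations gives $f(p,\ell)\le K_1/(p\ell)$, with $K_1$ independent of $p$, $\ell$ and $\mu$.

The set $X$ can be coupled to contain $j$ independent samples of density $p/j$. Thus $f(p,\ell)\le(K_1j/(p\ell))^j$. Choosing $j=\lfloor p\ell/(eK_1)\rfloor$ yields
$$f(p,\ell)\le Ke^{-cp\ell}\quad\text{uniformly in }\mu. \tag{5}$$

Next, let $X$ contain independent samples $X'$ and $X''$ of density $p/2$. By (5), except with probability $Ke^{-cp\ell}$, there is a nonzero $q\in\mathbb C[\zeta]$ with
$$q=g\Phi+\sum_{u\in X'\cap B_\ell}g_u(\zeta)z^u,\qquad g\in\mathcal A.$$
Newton polytopes add under multiplication, and that of $\Phi$ contains $0$. So the exponents of $g$ lie in $B_\ell$. After division by $q$, the identity is a solvable linear system over $\mathbb C(\zeta)$, with at most $|B_{\ell+r}|$ equations and entries of bounded degree. By Cramer's rule, we may choose $\deg q\le K\ell^d$.

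Condition on $X'$ and apply (5) to $X''$ at each root $\mu$ of $q$. Except with probability $K\ell^de^{-cp\ell}$, for each root $\mu$ the module $V(X''\cap B_\ell)$ contains a polynomial in $\zeta$ that is nonzero at $\mu$. These polynomials and $q$ have no common root, so they generate $1$. ∎

### B. Proof of Theorem 5

We need two lemmas. For $F\in\mathbb C[z^{\pm1}]$, let $|F|_\infty$ be the largest modulus of a coefficient.

**Lemma 2.** *If $F$ has exponents in $B_j$, with $j\ge1$, and $f$ is supported in $B_L$, then*
$$|F|_\infty\|f\|\le(2+L/j)^{Kj}\|Ff\|,$$
*where $K$ depends only on $d$.*

*Proof.* By Parseval's identity, we may regard $f$ as a Laurent polynomial in $L^2(\mathbb T^d)$. Let $d=1$. After multiplication by monomials, $F$ and $f$ are polynomials of degrees at most $2j$ and $2L$. On $\mathbb T$, we have $|F|=M|G|$, where $G=\prod_{i=1}^{2j}(1-\beta_iz)$ with $|\beta_i|\le1$. Here $M\ge4^{-j}|F|_\infty$ is the Mahler measure of $F$.

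The polynomial $f$ is the truncation of $(Gf)\cdot G^{-1}$ to degree $2L$. The Taylor coefficients of $G^{-1}$ are dominated by those of $(1-z)^{-2j}$. Therefore $\|f\|\le\binom{2L+2j}{2j}\|Gf\|$, which proves the case $d=1$.

For $d>1$, apply this in $z_1$ with the other variables fixed, and integrate. This replaces $F$ by the coefficient of any chosen power of $z_1$. Repeat in each variable, always retaining the largest coefficient of $F$. ∎

Order the coordinates so that the exponents of $\phi$, projected on the first $k$ coordinates, span $\mathbb R^k$. Put
$$\delta\phi:=(z_1\partial_{z_1}\phi,\dots,z_k\partial_{z_k}\phi).$$
For a polynomial $h$ in $k$ variables, let $|h|$ be the Euclidean norm of its coefficients.

**Lemma 3.** *Let $h$ be homogeneous of degree $j\in\{1,\dots,\nu\}$, with $|h|=1$. There is an identity*
$$\zeta^JF=g_1\phi+g_2\,h(\delta\phi), \tag{6}$$
*where $1\le J\le K\nu$, the elements $g_1,g_2\in\mathcal A$ have size at most $K^\nu$, and $F\in\mathbb C[z^{\pm1}]$ has exponents in $B_{K\nu}$ and satisfies $|F|_\infty\ge K^{-\nu}$.*

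*Proof.* The polynomial $\tilde\phi(\lambda,z):=\lambda^b\phi(1/\lambda,z)$ is monic and irreducible. Let $G:=h(\delta\tilde\phi)$, and let $F(z):=\prod_iG(\lambda_i(z),z)$ be the resultant of $\tilde\phi$ and $G$.

Dividing $G$ by $\tilde\phi$ takes $O(\nu)$ steps. Each step increases degrees in $z$ by a bounded amount and sizes by a bounded factor. The Sylvester matrix of $\tilde\phi$ and the remainder has bounded order. Hence $F$ is a combination of $\tilde\phi$ and $G$ with multipliers of degree $O(\nu)$ and size at most $K^\nu$. Substituting $\lambda=1/\zeta$ and clearing powers of $\zeta$ gives (6). It remains to bound $|F|_\infty$ from below.

Write $z=e^\theta$. Choose a ball $\mathcal B\subset\mathbb C^d$ such that the $\lambda_i$ are distinct and analytic on the concentric ball of four times the radius. Put $\Delta_i(\theta):=\delta\tilde\phi(\lambda_i,e^\theta)$. This represents a logarithmic Gauss map [16]. It equals $-\partial_\lambda\tilde\phi\cdot\nabla\lambda_i$, where $\nabla$ acts on $\theta_1,\dots,\theta_k$.

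We claim that no nonzero homogeneous polynomial vanishes on the image of $\Delta_i$. The argument uses the classical fact that the fibers of a degenerate Gauss map are linear. Suppose that $H(\nabla\lambda_i)\equiv0$, with $H\ne0$ homogeneous of least degree. By minimality, the vector field $v:=(\nabla H)(\nabla\lambda_i)$ is not identically zero. Differentiation gives $(\nabla^2\lambda_i)v=0$, and Euler's identity gives $v\cdot\nabla\lambda_i=0$. Thus $\lambda_i$, $\nabla\lambda_i$ and $v$ are constant along the integral curves of $v$, which are straight lines.

Pad $v$ with zeros and write $\tilde\phi=\sum_u\tilde\phi_u(\lambda)z^u$. At a point $\theta$ where $v\neq0$, we obtain
$$\sum_u\tilde\phi_u(\lambda_i(\theta))\,e^{u\cdot\theta}e^{t\,u\cdot v}=0\quad\text{for small }t.$$
So the sum at $t=0$ over each level set of $u\mapsto u\cdot v$ vanishes. Only finitely many partitions of the exponents into level sets can occur. For each, fix one nonzero vector $v'\in\mathbb C^k$ that induces it. Then $v'\cdot\Delta_i(\theta)=0$ for the corresponding $v'$.

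By analyticity, a single $v'$ satisfies $v'\cdot\Delta_i\equiv0$. The polynomial $v'\cdot\delta\tilde\phi$ has degree less than $b$ in $\lambda$, while $\tilde\phi$ is the minimal polynomial of $\lambda_i$ over $\mathbb C(z)$. Hence $v'\cdot\delta\tilde\phi=0$. This means that $v'\cdot u=0$ for all exponents $u$, contrary to the choice of coordinates. The claim follows.

The components of $(t,\theta)\mapsto t\Delta_i(\theta)$ are thus algebraically independent algebraic functions of $(t,z)$. By the Jacobian criterion, the image of $\{|t|<1\}\times\mathcal B$ contains a ball in $\mathbb C^k$, which does not depend on $h$. By Cauchy's estimates, the supremum of $h$ in modulus on that ball is at least $K^{-j}$. Hence $|h(\Delta_i(\theta_i))|\ge K^{-j}$ for some $\theta_i\in\mathcal B$.

For large $K$, the function $Kj-\log|h(\Delta_i)|$ is nonnegative and superharmonic on the triple of $\mathcal B$. Its value at $\theta_i$ is $O(j)$. Its mean on the ball of twice the radius about $\theta_i$ is therefore $O(j)$, and so is its mean on $\mathcal B$. Summing over $i$, the mean of $\log|F(e^\theta)|$ on $\mathcal B$ is at least $-Kj$. Since the exponents of $F$ lie in $B_{K\nu}$, this gives $|F|_\infty\ge K^{-\nu}$. ∎

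We now prove the theorem. Set
$$w:=\phi y,\qquad \nu:=\lceil k(2n)^{1/k}\rceil,\qquad \Theta:=(2+L/\nu)^\nu .$$
Write $X\lesssim Y$ for $X\le\Theta^KY$. Since $\Theta\ge2^\nu$, this notation absorbs factors $K^\nu$ and fixed powers of $n$. We must show that $\|y\|\lesssim\|w\|$.

Let $\pi$ be a polynomial of degree $j\le\nu$ in $k$ variables, with leading homogeneous part $h$. Let $\pi$ act on fields as multiplication by $\pi(s_1/\nu,\dots,s_k/\nu)$, and let $|\pi|_\Gamma$ be the $\ell^2$ norm of this function on $\Gamma$.

First, we take commutators. For a function $f$ of the site, $[z^u,f]=(f(s+u)-f(s))z^u$. Each commutator with $\phi$ therefore lowers the degree in $s$ by one, and acts on the leading part as differentiation in the direction $\delta\phi$. After $j$ commutators,
$$j!\,\nu^{-j}h(\delta\phi)=\sum_{i=0}^j(-1)^i\binom ji\phi^{j-i}\pi\phi^i .$$
Apply this to $y$. The term $i=0$ has norm $\lesssim|\pi|_\Gamma\|y\|$. For $i\ge1$, the field $\phi^iy=\phi^{i-1}w$ is supported in $B_{L+r\nu}$, where the multiplier $\pi$ is $\lesssim|\pi|$. Since $j!\,\nu^{-j}\ge e^{-\nu}$,
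$$\|h(\delta\phi)y\|\lesssim|\pi|_\Gamma\|y\|+|\pi|\,\|w\|. \tag{7}$$

Next, let $j\ge1$. Apply Lemma 3 to $h/|h|$, and then Lemma 2 at each time. This gives
$$|h|\,\|\zeta^Jy\|\lesssim\|h(\delta\phi)y\|+|h|\,\|w\|.$$
Writing $\phi=1-\zeta\psi$, we have $1=\sum_{i<J}(\zeta\psi)^i\phi+\psi^J\zeta^J$. Thus $\|y\|\lesssim\|w\|+\|\zeta^Jy\|$. Combining these bounds with (7) yields
$$|h|\,\|y\|\lesssim|\pi|_\Gamma\|y\|+|\pi|\,\|w\|. \tag{8}$$
This is also true, trivially, for $j=0$.

Finally, we count dimensions. Assume that $y\ne0$ and $\varrho:=\|w\|/\|y\|\le1$, since otherwise there is nothing to prove. The polynomials of degree at most $\nu$ form a space of dimension $M=\binom{\nu+k}{k}\ge2n$. By (8), for a suitable $K$ the Hermitian form
$$\mathcal Q(\pi):=\Theta^K\big(|\pi|_\Gamma^2+\varrho^2|\pi|^2\big)$$
satisfies $\mathcal Q(\pi)\ge|h|^2$ on this space. Order the monomials by degree. Each has $\mathcal Q$-distance at least $1$ from the span of its predecessors, so $\det\mathcal Q\ge1$ in the monomial basis.

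On the other hand, the form $|\pi|_\Gamma^2$ has rank at most $n$ and norm $\lesssim1$. Therefore
$$1\le\det\mathcal Q\le\Theta^{KM}\varrho^{2(M-n)}\le\Theta^{KM}\varrho^M .$$
Thus $\varrho\ge\Theta^{-K}$. ∎

### C. Proof of Theorem 1

Branches that are not unstable may have dimension smaller than $\kappa$, so they need a separate estimate.

**Lemma 4.** *Let $\phi$ be a non-flat branch that is not unstable. Every field $y$ supported in $B_L$, with $L\ge2$, satisfies $\|y\|\le L^K\|\phi y\|$.*

*Proof.* For $|\zeta|=1$, the Laurent polynomial $\phi(\zeta,\cdot)$ is nonzero, since $\phi$ has no flat factor. By compactness, its largest coefficient is bounded below. Lemma 2 and Parseval's identity in time give $\|\phi f\|\ge\eta\|f\|$, with $\eta=L^{-K}$, for finitely supported functions $f$ on $\mathbb Z\times B_L$.

Let $w:=\phi y$ on $t\le0$, and extend $y$ by zero to $t>0$. Put $g(t):=e^{-\epsilon\max(t+T,0)}$. Then $\|\phi(gy)-g\phi y\|\le K\epsilon\|gy\|$. Taking $\epsilon$ to be a small multiple of $\eta$, we obtain
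$$\tfrac12\eta\|gy\|\le\|w\|+Ke^{-\epsilon T}\|y\|.$$

Let $y'$ be the restriction of $y$ to $t\le-T$, so that $\|y'\|\le\|gy\|$. On $\mathbb T^d$, the coefficient of $\zeta^t$ in $1/\phi$ has modulus at most $(t+1)^{b-1}$. Solving $\phi(y-y')=w-\phi y'$ over the last $T$ steps gives $\|y-y'\|\le T^b(\|w\|+K\|y'\|)$. Hence
$$\|y\|\le KT^b\eta^{-1}\big(\|w\|+e^{-\epsilon T}\|y\|\big).$$
Taking $T$ to be a large multiple of $\epsilon^{-2}$ absorbs the last term. ∎

Write $\chi=\chi_0\Phi$, where $\chi_0(\zeta)$ is the product of the flat branches. For a scalar field $y$ on $\mathbb L$, put
$$E_y(s):=\|\Phi y\|_s^2+\mathbf 1_{s\in\mathcal S}\|y\|_s^2 .$$
We may assume that $N$ is large, since (2) is otherwise vacuous for large $K$.

*Step 1: covered sites.* Fix $\ell\ge0$. Call $s$ *covered* if $1\in V(\{u\in B_\ell:s+u\in\mathcal S\})$. There are finitely many patterns of sensors in $B_\ell$. For each covering pattern, fix an identity $1=g\Phi+\sum_ug_u(\zeta)z^u$ and apply it to $y$. This gives constants $K$ and $R$ such that
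$$\|y\|_s^2\le K\sum_{|s'-s|\le R}E_y(s')\quad\text{for every covered }s. \tag{9}$$

*Step 2: clusters.* Join two uncovered sites if their distance is at most $2r$, and call the components *clusters*. Let $n(s)$ be the size of the cluster of $s$, with $n(s)=0$ if $s$ is covered. Let $\epsilon_\ell$ be the probability that a site is uncovered.

Suppose that $n(s)\ge n>0$. Take a maximal subset of the cluster that contains $s$ and has pairwise distances greater than $2\ell$. It has at least $j:=\lceil n/|B_{2\ell}|\rceil$ points, and it is connected by steps of length at most $4\ell+2r$. It therefore contains a connected $j$-set through $s$.

There are at most $(e|B_{4\ell+2r}|)^j$ such sets, and the sites of each are uncovered independently. By Lemma 1, we can choose $\ell$ so that $e|B_{4\ell+2r}|\epsilon_\ell\le1/2$. Hence, for some $\beta<1$,
$$\mathbb P[n(s)\ge n]\le\beta^n . \tag{10}$$
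For $p$ close to $1$, take $\ell=0$ and $\beta=e|B_{2r}|(1-p)$. All other constants in the proof are then independent of $p$.

By (10), with probability at least $1-Ke^{-cN}$, every cluster has at most $N/(20r)$ sites. We work on this event. Each cluster and its $2r$-neighborhood can then be identified with subsets of $\mathbb Z^d$.

*Step 3: recovery inside a cluster.* Let $\Gamma$ be a cluster of $n$ sites. The field $\Phi(\mathbf 1_\Gamma y)$ is supported in $\Gamma+B_r$. There it equals $\Phi y$ minus terms involving $y$ at covered sites. By (9),
$$\|\Phi(\mathbf 1_\Gamma y)\|^2\le K\sum_{s\in\Gamma+B_{R+2r}}E_y(s). \tag{11}$$

Remove the branches of $\Phi$ one at a time. Use Theorem 5 for the unstable ones, which have dimension at least $\kappa$, and Lemma 4 for the others. Every intermediate field is supported on at most $Kn$ sites in a box of radius $Kn$. Therefore
$$\|\mathbf 1_\Gamma y\|^2\le e^{K\omega_\kappa(n)}\|\Phi(\mathbf 1_\Gamma y)\|^2 .$$
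Set $W(s):=e^{K\omega_\kappa(n(s))}$. A site is within distance $R+2r$ of boundedly many clusters. Summing over the clusters and the covered sites gives
$$\sum_sW(s)^{-1}\|y\|_s^2\le K\sum_sE_y(s).$$

Apply this to each component of $y=\chi_0Cx$. With $w:=(I-\zeta A)x$, we have $\Phi y=C\operatorname{adj}(I-\zeta A)w$. The right side is therefore at most $K\mathcal E(x)$. Since $\kappa\ge1$, the polynomial $\chi_0$ has no zero in the closed unit disc, so it has a bounded causal inverse at each site. We conclude that
$$\sum_sW(s)^{-1}\|Cx\|_s^2\le K\mathcal E(x). \tag{12}$$

*Step 4: from the output to the state.* By Assumption 1, the stabilizing Kalman gain of $(A(z),C(z))$ exists and is continuous on $\mathbb T^d$. Uniform approximation gives a matrix Laurent polynomial $H$ such that $A-HC$ has spectral radius less than $1$ throughout $\mathbb T^d$. The coefficients of $(A-HC)^t$ are then at most $Ke^{-ct}$, and its exponents lie in $B_{Kt}$.

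Since $(I-\zeta(A-HC))x=w+\zeta HCx$, there is a $c_0>0$ with
$$|x(0,s)|\le K\sum_{u\in\mathbb Z^d}e^{-c_0|u|}\big(\|w\|_{s+u}+\|Cx\|_{s+u}\big).$$
Define $D(s):=K\sum_ue^{-c_0|u|}W(s+u)$, with $K$ large. The Cauchy–Schwarz inequality and (12) give
$$\sum_s|x(0,s)|^2/D(s)\le\mathcal E(x).$$
By (1), this proves (2).

*Step 5: the tail of $D(s)$.* We have $\omega_\kappa(n+t)\le K(\omega_\kappa(n)+t)$ for $n\ge1$ and $t\ge0$. Hence, for a small fixed $\epsilon>0$, the inequalities $n(s+u)<n+\epsilon|u|$ for all $u$ imply $D(s)\le e^{K\omega_\kappa(n)}$. By (10), one of them fails with probability at most $\sum_u\beta^{n+\epsilon|u|}\le K\beta^n$. This proves (3). ∎

### D. Proof of Theorem 2

For (i), let $1-\lambda\zeta$ be a branch with $|\lambda|\ge1$. Since $\det(\lambda I-A(z))\equiv0$, there is a finitely supported $f\ne0$ with $Af=\lambda f$. Translate it so that $f(0)\neq0$, and let $\Gamma$ be the support of $Cf$. If $\mathcal S$ avoids $\Gamma$, the fields $x(t,s)=g(t)f(s)$ in (1) give $e_{\mathcal S}\ge c\sum_{j\ge0}|\lambda|^{2j}=\infty$.

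For (ii), let $\phi$ be an unstable branch of dimension $\kappa$. The matrix $I-\zeta A$ is singular over the integral domain $\mathcal A/(\phi)$. Hence there are $v,v'\in\mathcal A^{n_x}$ with $(I-\zeta A)v=\phi v'$, where some component $v_j$ is not divisible by $\phi$.

Expand $v/\phi$ as a power series in $\zeta$, and let $x$ be its impulse response on the times $t\ge0$. Then $\|(I-\zeta A)x\|\le K$. The exponents of $1/\phi$ up to order $T$ lie in $B_{rT}$ and in a subspace of dimension $\kappa$. Up to time $T$, both $x$ and $Cx$ are therefore supported on at most $KT^\kappa$ sites of $B_{KT}$.

The resultant of $\phi$ and $v_j$ in $\zeta$ is a nonzero Laurent polynomial, so it does not vanish on any open subset of $\mathbb T^d$. We can thus fix $z\in\mathbb T^d$ and $\lambda=\lambda_i(z)$ with $|\lambda|>1$ and $v_j(1/\lambda,z)\neq0$. For large $t$, the coefficient of $\zeta^t$ in $v_j/(1-\lambda\zeta)$ is $v_j(1/\lambda,z)\lambda^t$. It is a fixed linear combination of $b$ consecutive coefficients of $v_j/\phi$. For large $T$, it follows that
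$$|x(t,s)|\ge c|\lambda|^TT^{-\kappa}\quad\text{for some }t\le T\text{ and some site }s.$$

Translate $(t,s)$ to $(0,0)$ and discard positive times. For $N\ge KT$, the result is a field on $\mathbb L$. Let $\Gamma$ be the spatial support of $Cx$. If $\mathcal S$ avoids $\Gamma$, then $\mathcal E(x)\le K$, and (1) gives $e_{\mathcal S}>e^{cT}$. ∎

### E. Proof of Theorem 4

The system splits into independent cycles, namely the orbits of translation by $v$, each of length at least $cN$. We may therefore assume that $d=1$ and $\Phi=\phi=1-\zeta a(z)$. Below, $\epsilon>0$ is small and constants may depend on it.

*Step 1: extremal polynomials.* For $\sigma>0$, let $Z_\sigma:=\{|a|\le\sigma\}$, a compact subset of $\mathbb C$. Let $G_\sigma(z)$ be the normalized integral in (4) for the complement of $Z_\sigma$, and put $\gamma_\sigma:=\max_{\mathbb T}G_\sigma$.

The function $\log^+|z|+G_\sigma$ is continuous and subharmonic on $\mathbb C$. It equals $\log^+|z|$ on $Z_\sigma$, is harmonic elsewhere, and is $\log|z|+O(1)$ at infinity. By the maximum principle, it is the largest subharmonic function with at most this growth that is bounded by $\log^+|z|$ on $Z_\sigma$.

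Call a polynomial $Y$ *$(\sigma,L)$-admissible* if $\deg Y\le L$ and $|Y(z)|\le\max(1,|z|)^L$ on $Z_\sigma$. The weighted Siciak–Zaharjuta theorem [17, Appendix B] states that the above extremal function is the pointwise supremum of $L^{-1}\log|Y|$ over all $L$ and all admissible $Y$. Taking powers of a nearly extremal polynomial, we obtain two facts:

- (a) Every $(\sigma,L)$-admissible $Y$ satisfies $\max_{\mathbb T}|Y|\le e^{\gamma_\sigma L}$.
- (b) For every large $L$, some $(\sigma,L)$-admissible $Y$ satisfies $\max_{\mathbb T}|Y|\ge e^{(\gamma_\sigma-\epsilon)L}$.

We also need $\gamma_\sigma\to\gamma$ as $\sigma\to1$. For $\sigma<\sigma'$, the maximum principle gives $0\le G_\sigma-G_{\sigma'}\le\max_{Z_{\sigma'}}G_\sigma$. The limit from the right follows from the continuity of $G_1$.

As $\sigma\uparrow1$, the functions $\log^+|z|+G_\sigma$ decrease to a subharmonic function that equals $\log^+|z|$ on $\{|a|<1\}$. The equality extends to $Z_1$, since each boundary point is the endpoint of an arc in $\{|a|<1\}$, and an arc is not thin at its endpoints. By Dini's theorem, $G_\sigma\to0$ uniformly on $Z_1$. This gives the limit from the left.

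*Step 2: the cost of an interval.* Let $y$ be supported on $\{0,\dots,L\}$, and put $w=\phi y$. Encode $y(t,\cdot)$ as $Y_t(z):=\sum_sy(t,s)z^{L-s}$, and encode $w(t,\cdot)$ as $W_t$ in the same way. Then $Y_t=\sum_{j\ge0}a^jW_{t-j}$. On $Z_\sigma$,
$$|W_t(z)|\le K\sqrt{L+1}\,\|w(t,\cdot)\|\max(1,|z|)^L .$$
Here negative powers of $z$ occur only if $a$ has a pole at $0$, in which case $0\notin Z_\sigma$. Fact (a) gives
$$\|y(t,\cdot)\|\le K\sqrt{L+1}\,e^{\gamma_\sigma L}\sum_{j\ge0}\sigma^j\|w(t-j,\cdot)\|.$$
Taking $\sigma<1$ close to $1$ and applying Young's inequality, we obtain
$$\|y\|\le Ke^{(\gamma+\epsilon)L}\|\phi y\|. \tag{13}$$

*Step 3: the lower bound on the tail.* Take $1<\sigma'<\sigma$ with $\gamma_\sigma>\gamma-\epsilon$, and take $Y$ from fact (b). Fix a smooth function $\psi:\mathbb C\to[0,1]$ that vanishes on $Z_{\sigma'}$ and equals $1$ outside $Z_\sigma$. For $j\ge0$, put $f_j:=\psi Ya^{-j}$.

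On the unit disc, $|\bar\partial f_j|\le K\sigma'^{-j}$, because $\bar\partial\psi$ is supported in $Z_\sigma$. For $l\ge0$, Stokes' theorem gives
$$\Big|\oint_{\mathbb T}f_jz^l\,dz\Big|\le\frac{K\sigma'^{-j}}{l+1}.$$
This bounds the Fourier coefficients of $f_j$ with negative index. The same argument for $z^{-L}f_j$, in the variable $1/z$, bounds those with index greater than $L$. On $\mathbb T$, we thus have $f_j=Y_{-j}+R_j$, where $Y_{-j}$ is a polynomial of degree at most $L$ and $\|R_j\|_{L^2}\le K\sigma'^{-j}$.

Since $f_j=af_{j+1}$, we have $Y_{-j}-aY_{-j-1}=aR_{j+1}-R_j$. Also, $Y_{-j}\to0$ as $j\to\infty$. Truncating far in the past produces a field $y$, supported on $L+1$ consecutive sites, with $\|\phi y\|\le K$.

Moreover, $\|Y_0-Y\|_{L^2}\le K$. For large $L$, some site therefore has $|y(0,s)|\ge e^{(\gamma-3\epsilon)L}$. Translate that site to the origin. By (1),
$$\Psi_p\big(c\,e^{2(\gamma-3\epsilon)L}\big)\ge(1-p)^{L+1}. \tag{14}$$

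*Step 4: the upper bound on the tail.* Let $\xi_1,\dots,\xi_k$ be the roots of $\phi$ in $z$, over the algebraic closure of $\mathbb C(\zeta)$. They satisfy $a(\xi_i)=1/\zeta$, so they are transcendental over $\mathbb C$, and hence nonzero and simple.

No ratio of distinct roots is a root of unity. Such a ratio $\mu\neq1$ would give $a(\mu z)\equiv a(z)$, whereas the exponents of $a$ have greatest common divisor $1$. By the Vandermonde determinant, any $k$ monomials whose exponents form a nonconstant arithmetic progression are a basis of $\mathbb C(\zeta)[z^{\pm1}]/(\phi)$. This is the spatial counterpart of the absence of eigenvalue cycles in [7].

Fix a small $\eta>0$. Szemerédi's theorem [18] states that, for large $\ell'$, any set of at least $\eta\ell'$ integers in an interval of length $\ell'$ contains a $k$-term progression. Fix such an $\ell'>2r$. Call an interval of $\ell'$ sites *dense* if it contains at least $\eta\ell'$ sensors. Clearing denominators over the finitely many patterns gives one nonzero $q\in\mathbb C[\zeta]$ such that
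$$\|qx\|_s^2\le K\mathcal E(x)\quad\text{for every site }s\text{ in a dense interval}.$$

Call a maximal interval of the remaining sites a *gap*. As in (11), every gap $\Gamma'$ satisfies $\|\phi(\mathbf 1_{\Gamma'}qx)\|^2\le K\mathcal E(x)$. If its length is at most $L$ and $N$ is large, then (13) gives
$$\|\mathbf 1_{\Gamma'}qx\|^2\le Ke^{2(\gamma+\epsilon)L}\mathcal E(x). \tag{15}$$

If $\eta$ is small enough, an interval of length $\ell'$ fails to be dense with probability at most
$$\sum_{j\le\eta\ell'}\binom{\ell'}j(1-p)^{\ell'-j}\le(1-p)^{(1-\epsilon)\ell'}.$$
A given interval of length $L$ therefore lies in a gap with probability at most $K(1-p)^{(1-\epsilon)L}$.

Let $\Gamma$ be the cluster of the origin, as defined in Appendix C. By (10) and a union bound, except with probability
$$\beta^{L^2}+KL^2(1-p)^{(1-\epsilon)L}, \tag{16}$$
the cluster has at most $L^2$ sites and every gap that meets it has length at most $L$. On this event, (11) and (15) give
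$$\|\phi(\mathbf 1_\Gamma x)\|^2+\|q\,\mathbf 1_\Gamma x\|^2\le KL^2e^{2(\gamma+\epsilon)L}\mathcal E(x).$$

The Laurent polynomial $F:=a^{\deg q}q(1/a)$ is nonzero, because $a$ is nonconstant. It is congruent to $a^{\deg q}q(\zeta)$ modulo $\phi$. Hence $\|F\mathbf 1_\Gamma x\|^2$ obeys the same bound. Lemma 2 and (1) now yield
$$e_{\mathcal S}\le L^Ke^{2(\gamma+\epsilon)L}.$$
If the origin is covered, this follows directly from (9). Thus $\Psi_p(L^Ke^{2(\gamma+\epsilon)L})$ is at most (16).

Combining this with (14), and letting $L\to\infty$ and then $\epsilon\to0$, proves the stated limit. The tail is integrable when $-\log(1-p)>2\gamma$ and is not integrable when $-\log(1-p)<2\gamma$. Hence $p_c=1-e^{-2\gamma}$. ∎
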